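# Neighborhood-Aware Graph Labeling with Few Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In Neighborhood-Aware Graph Labeling (NAGL), each vertex of a graph takes one of $L$ labels and earns a reward determined by the labels on its closed neighborhood. For nonnegative rewards and maximum degree $\Delta$, Shahverdikondori, Elahi, Thiran and Kiyavash obtain approximation ratio $\Delta^2+1$ by coloring the squared graph. We ask how small the label set must be before this quadratic ratio can be beaten. Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we show that ratio $o(\Delta^2)$ is achievable, in polynomial time for each fixed $\Delta$ and $L$, if and only if $\log^*\Delta-\log^*L\to\infty$. Thus the coloring algorithm is optimal up to a constant factor even with $\log\log\log\Delta$ labels, but not with two. For binary labels we achieve ratio $O(\Delta^2/(\log^*\Delta)^{1/14})$ and, under the same assumption, rule out ratio $\Delta^2/C^{\log^*\Delta}$ for an absolute constant $C$.

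## 1 Introduction

Many objectives on sparse graphs are sums of local terms, and they share a simple approximation algorithm: keep a family of terms that do not interact, and optimize each one separately. This method ignores how much information two terms have in common. A small alphabet limits that information, so one may hope that it permits a better ratio.

We study this question for NAGL, introduced in [1] as the optimization step of bandit algorithms under network interference. The task is to maximize $F(x)=\sum_v f_v(x_{N[v]})$ over labelings $x$ of a graph $G$. For nonnegative rewards, optimizing the best color class of $G^2$ gives ratio $\Delta^2+1$ for every label set [1]. In the motivating applications the labels are treatments, and there are often only two.

The best earlier lower bounds that we know are linear in $\Delta$, even for large label sets. They come from bounded-degree constraint satisfaction [2, 3, 4]. In NAGL, however, $\Delta$ bounds both the number of labels a term reads and the number of terms that read a label. We show that the two losses multiply, and that few labels save an unbounded but extremely slowly growing factor.

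Appendix A discusses earlier work and the origins of our tools. Appendix B contains the one deferred proof.

**Contributions.** Let $\ell\ge1$ be the number of exponentiations needed to get from $L$ to $\Delta$ (Definition 1). For nonnegative rewards and fixed $\Delta$ and $L$, we prove the following.

- Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for large $\Delta$ no polynomial-time algorithm has ratio $\Delta^2/C^{\ell}$, where $C$ is an absolute constant. This holds on bipartite graphs with rewards in $\{0,1\}$ (Theorem 6).
- A deterministic polynomial-time algorithm has ratio $O(\Delta^2/\ell^{1/14})$. It rounds a linear program by local search (Theorem 9).
- Consequently, if $\mathsf{NP}\not\subseteq\mathsf{BPP}$, ratio $o(\Delta^2)$ is possible exactly when $\log^*\Delta-\log^*L\to\infty$ (Corollary 10).

## 2 Preliminaries and problem setup

An instance consists of a graph $G=(V,E)$ of maximum degree at most $\Delta$, a set $\mathcal L$ of $L$ labels, and rewards $f_v:\mathcal L^{N[v]}\to\mathbb Q_{\ge0}$. Here $N[v]$ is the closed neighborhood of $v$. Write $\mathrm{OPT}=\max_xF(x)$. An algorithm has *ratio* $\rho$ if it always returns a labeling of value at least $\mathrm{OPT}/\rho$.

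Throughout, $\Delta,L\ge2$ are fixed, and the constants in running times may depend on them. Evaluation oracles and explicit tables are therefore equivalent. The constants in approximation ratios are absolute.

**Definition 1 (Tower distance).** Let $\mathrm{tow}_0(a)=a$ and $\mathrm{tow}_{k+1}(a)=2^{\mathrm{tow}_k(a)}$. Let $\ell=\ell(\Delta,L)$ be the least $k\ge1$ with $\mathrm{tow}_k(L)\ge\Delta$.

As usual, $\log^*a$ is the least $k$ with $\mathrm{tow}_k(1)\ge a$. Hence $\ell\le\log^*\Delta$, and $\ell$ is within $1$ of $\max\{1,\log^*\Delta-\log^*L\}$.

We use two published results. A *2-CSP* has a variable at each vertex of a graph and a constraint on each edge. Its *value* is the largest fraction of constraints that can hold simultaneously.

**Theorem 2 (PCP theorem with parallel repetition [5, 6, 7]; regularity by [2, Lemma 10]).** There is an integer $c\ge1$ such that the following holds for every fixed $\gamma\in(0,1/2]$. Given a 2-CSP on a regular graph with alphabet size at most $\gamma^{-c}$, it is NP-hard to distinguish value $1$ from value at most $\gamma$.

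**Theorem 3 (Weak regularity [8]).** Let $(Y,\nu)$ be a finite probability space, let $A:Y\times Y\to[0,1]$, and let $b\ge1$ be an integer. There is a partition $\mathcal P$ of $Y$ into at most $4^{b^2}$ cells such that
$$\Big|\sum_{j\in S,\,j'\in S'}\nu_j\nu_{j'}(A-A_{\mathcal P})(j,j')\Big|\le 1/b\qquad\text{for all }S,S'\subseteq Y,$$
where $A_{\mathcal P}$ is obtained by averaging $A$ over each pair of cells.

## 3 Hardness of approximating NAGL

We first identify the feature of a constraint system that determines the degree needed to express it in NAGL. We then amplify the gap repeatedly while keeping that feature under control.

### 3.1 From constraint systems to bounded-degree graphs

A *block system* has variables $z$, each ranging over the words in $\mathcal L^{|z|}$ for some length $|z|$, and a nonempty list of constraints. Let $\deg(z)$ count the constraints whose scope contains $z$. The *width* and the *load* of the system are
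$$\max_e\sum_{z\in e}|z|\qquad\text{and}\qquad\max_e\sum_{z\in e}|z|\deg(z),$$
respectively, where $e$ ranges over the scopes. Its value is defined as for a 2-CSP.

**Lemma 4 (Load to degree).** A block system of width at most $\Delta/2$ and load at most $\Delta^2/6$ can be converted in polynomial time into an NAGL instance whose optimum equals the maximum number of simultaneously satisfiable constraints. The graph is bipartite with maximum degree at most $\Delta$, and the rewards lie in $\{0,1\}$.

*Proof.* Create a vertex for each constraint. For each variable $z$, divide its constraints into $g_z\le3\deg(z)/\Delta+1$ groups of size at most $\lfloor\Delta/2\rfloor$. For each unordered pair of groups, possibly equal, create a *copy* of $z$. A copy consists of $|z|$ new vertices with zero reward, joined to all constraints of the two groups.

The new vertices have degree at most $\Delta$. A constraint with scope $e$ has degree $\sum_{z\in e}|z|g_z\le\Delta$. Give it reward $1$ if, for each $z\in e$, all its adjacent copies of $z$ carry the same word, and these words satisfy the constraint. Otherwise give it reward $0$.

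Writing an assignment on all copies rewards exactly the constraints it satisfies. Conversely, any two constraints on $z$ are adjacent to a common copy of $z$. The rewarded constraints of any labeling therefore agree on every variable, so a single assignment satisfies them all. ∎

### 3.2 Inapproximability

Call a triple of integers $(\Lambda,w,\rho)$ *hard* if a randomized reduction, running in expected polynomial time, maps each 3-CNF formula $\varphi$ to a polynomial-size block system such that:

- the load is at most $\Lambda$ and the width is at most $w$;
- if $\varphi$ is satisfiable, the value is $1$;
- otherwise, the value is at most $1/\rho$ with probability $1-o(1)$.

Every triple $(\Lambda,0,1)$ with $\Lambda\ge0$ is hard, by means of one always-true constraint with empty scope. Put $B=2c+2$, with $c$ from Theorem 2.

**Lemma 5 (Gap amplification).** Let $(\Lambda,w,\rho)$ be hard and let $s\ge1$ be an integer. Put $M=2Bs\rho$ and $r=\lceil2c\log_LM\rceil$. If $r\le\Lambda$, then $(128Bs\Lambda,\ 2w+2r,\ s\rho)$ is hard.

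*Proof.* From $\varphi$, construct a block system $\Pi$ by the assumed reduction, and a 2-CSP $\Xi$ by Theorem 2 with $\gamma=M^{-2}$. Taking disjoint copies preserves values, so we may assume that the constraints of $\Pi$ correspond bijectively to the variables of $\Xi$. We may also assume that their common number is $a\rho$ for an integer $a\ge|\varphi|$.

Write $C_X$ for the constraint corresponding to the variable $X$. Represent the value of $X$ by a word of length $r$, through a surjection from $\mathcal L^r$ onto its alphabet.

*Construction.* Let $q=2Bs$. Sample $qa\rho=Ma$ edges of $\Xi$ independently and uniformly. Discard each sample that has an endpoint lying in more than $16q$ samples. By regularity, an endpoint of a given sample lies in at most $2q$ other samples in expectation. Each sample is thus discarded with probability at most $1/4$, and at least half survive with probability at least $1/2$. Repeat the sampling until this happens.

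For each surviving edge $XY$, form the constraint
$$C_X\ \wedge\ C_Y\ \wedge\ (\text{the constraint of }\Xi\text{ on }XY).$$
The degree of each old variable grows by a factor of at most $16q$. The load is therefore at most $32q\Lambda+32qr\le128Bs\Lambda$, and the width is at most $2w+2r$. If $\varphi$ is satisfiable, so is the new system.

*Soundness.* Suppose $\Pi$ has value at most $1/\rho$ and $\Xi$ has value at most $M^{-2}$. Fix a set $S$ of $a$ variables of $\Xi$, together with values for them. The probability that at least $Ba$ samples lie inside $S$ and are satisfied is at most
$$\binom{Ma}{Ba}M^{-2Ba}\le M^{-Ba}.$$
There are at most $(e\rho)^aM^{2ca}\le M^{(2c+1)a}$ choices of $S$ and its values. Repeating the sampling at most doubles the probability of any event. Hence, with probability at least $1-2M^{-a}$, no choice satisfies $Ba$ samples.

Any assignment satisfies at most $a$ of the constraints $C_X$. All new constraints that it satisfies thus come from edges inside one such set $S$. The new value is at most $Ba/(Ma/2)=1/(s\rho)$. ∎

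The lemma lets the gap grow exponentially, while the quotient of load and gap grows only by the constant $128B$. This is the source of the iterated logarithm.

**Theorem 6 (Nearly quadratic inapproximability).** There are absolute constants $C$ and $\Delta_0$ such that, for all $\Delta\ge\Delta_0$ and $L\ge2$, NAGL has no polynomial-time algorithm with ratio $\Delta^2/C^{\ell}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The statement remains true for bipartite graphs and rewards in $\{0,1\}$.

*Proof.* Let $\Lambda_0=2c(B+1)$. Let $\rho\ge1$ be the largest power of two with
$$\Lambda_0(128B)^{\ell+3}\rho\le\Delta^2/6.$$
It exists for large $\Delta$ because $\ell\le\log^*\Delta$. With $L'=2^{\lfloor\log_2L\rfloor}$, define
$$\rho_0=1,\qquad \rho_{j+1}=\min\{\rho,(L')^{\rho_j}\},\qquad \Lambda_j=\Lambda_0(128B)^j\rho_j.$$
The $\rho_j$ are nondecreasing powers of two. We have $\rho_2\ge\min\{\rho,L\}$, so $\rho_{\ell+2}\ge\min\{\rho,\Delta\}$ and $\rho_{\ell+3}=\rho$.

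Starting from $(\Lambda_0,0,1)$, apply Lemma 5 with $s=\rho_{j+1}/\rho_j$ for $j=0,\dots,\ell+2$. Its hypothesis holds because
$$r=\lceil2c\log_L(2B\rho_{j+1})\rceil\le2c(B+\rho_j)\le\Lambda_j.$$
The final load is at most $\Delta^2/6$. Each $r$ is $O(\log\Delta)$, so the final width is $O(2^{\ell}\log\Delta)$, which is at most $\Delta/2$ for large $\Delta$.

By Lemma 4, any ratio below $\rho$ decides 3-SAT with bounded error. Finally, $\rho>\Delta^2/C^{\ell}$ for a suitable absolute $C$. ∎

## 4 Algorithm and upper bound

The algorithm solves a linear program and then seeks many mutually consistent neighborhood labelings. The size of the label set affects the ratio only through Lemma 7.

### 4.1 Preliminaries: local distributions and conflicts

Our linear program has two probability distributions for each vertex $v$. The first, $\mu_v$, is on labelings of $N[v]$. The second, $\pi_v$, is on labelings of the ball of radius $3$ around $v$. Whenever $\mathrm{dist}(u,v)\le2$, the marginal of $\pi_v$ on $N[u]$ must equal $\mu_u$. We maximize $\sum_{v,a}\mu_v(a)f_v(a)$. The program has polynomial size and value at least $\mathrm{OPT}$. Fix an optimal solution.

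An *atom* is a pair $(v,a)$ with $a\in\mathcal L^{N[v]}$. Two atoms are adjacent in the *conflict graph* $\Gamma$ if they give different labels to some vertex of $G$. Write $\Gamma(i)$ for the set of neighbors of an atom $i$. There are no loops, and distinct atoms with the same $v$ are adjacent. An independent set $I$ extends to a labeling of value at least $\sum_{(v,a)\in I}f_v(a)$.

Put $D=(\Delta+1)^2$ and $\lambda_{(v,a)}=\mu_v(a)/D$. For a vector $y$ on atoms, $y(S)$ denotes its sum over $S$, and $y|_S$ its restriction to $S$. We have
$$\lambda_i\le1/D,\qquad\lambda(\Gamma(i))\le1,\qquad\sum_v|N[u]\cap N[v]|\le D.\tag{1}$$

**Lemma 7 (Most atoms have compatible partners).** Let $o$ be an atom, let $T\subseteq\Gamma(o)$, and let $K\ge4$. The set
$$U=\{i\in T:\lambda(T\setminus\Gamma(i))<L^{-K^3}\}$$
satisfies $\lambda(U)<1/K$.

*Proof.* Suppose $\lambda(U)\ge1/K$. Write $o=(v_0,a_0)$, and let $Y$ be the ball of radius $2$ around $v_0$, so that $|Y|\le D$. Sample $\sigma\sim\pi_{v_0}$ and put $X=\{v\in Y:(v,\sigma_{N[v]})\in U\}$. Then $\mathbb E|X|=D\lambda(U)$, and so $\mathbb E|X|^2\ge D^2/K^2$.

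Call $(u,v)\in Y^2$ *light* if $|N[u]\cap N[v]|\le2K^2$. By (1), at most $D^2/(2K^2)$ pairs are not light. For a light pair and a labeling $b$ of $N[u]\cap N[v]$, let
$$q(u,v,b)=\Pr[u,v\in X\text{ and }\sigma\text{ extends }b].$$
There are at most $D^2L^{2K^2}$ of these numbers, and their sum is at least $D^2/(2K^2)$.

The atoms of $U$ at $u$ that extend $b$ have $\lambda$-mass at least $q(u,v,b)/D$. The same holds at $v$, and no edge joins the two sets. Different triples $(u,v,b)$ give disjoint sets of ordered pairs of atoms. By Cauchy–Schwarz,
$$\sum_{i\in U}\lambda_i\,\lambda(U\setminus\Gamma(i))\ \ge\ \frac1{D^2}\sum q(u,v,b)^2\ \ge\ \frac1{4K^4L^{2K^2}}\ \ge\ L^{-K^3}.$$
This contradicts the definition of $U$, since $\lambda(U)\le1$. ∎

### 4.2 Local search on the conflict graph

**Parameters.** For an integer $t\ge1$, define
$$p=8t,\qquad\eta=\frac1{25p^3},\qquad J=\frac{26p}{\eta^4},\qquad K_0=\mathrm{tow}_J(L),\qquad K_{h+1}=L^{K_h^3}.$$
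Thus $J=\Theta(t^{13})$ and $K_h^4\le K_{h+1}\le\mathrm{tow}_2(K_h)$. Assume that $\ell>3J+2$. Then $K_{J+1}<\Delta$, so (1) gives
$$K_J\lambda_i\le1/(8t)\qquad\text{for every atom }i.\tag{2}$$

Let $\lambda_{\min}=1/(2D^2L^{\Delta+1})$, and let $W$ be any set of atoms with $\lambda_i\ge\lambda_{\min}$ for all $i\in W$. Balls of radius $2$ in $\Gamma$ have size at most some $Q=Q(\Delta,L)$. Fix a constant $\zeta>0$, with $1/\zeta$ an integer, such that $\zeta\le\lambda_{\min}$ and $2Q\zeta\le1/J$.

**Potential.** Let $A$ be the adjacency matrix of $\Gamma$, and write $\langle y,z\rangle=y^{\mathsf T}Az$. This form need not be positive semidefinite. For $\xi\in\mathbb R_{\ge0}^W$, the *level* $h_i$ of an atom $i$ is the least $h\ge0$ with $\xi_i\le K_h\lambda_i$. Define
$$\Phi(\xi)=2\sum_{i\in W}\xi_i\Big(1-\frac{h_i}J\Big)-\langle\xi,\xi\rangle.$$

A *state* is a pair $(I,\xi)$ such that:

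- $I\subseteq W$ is independent, and $\xi$ vanishes on $I$ and on its neighbors;
- every coordinate of $\xi$ is a nonnegative multiple of $\zeta$ and has level at most $J$.

Its *potential* is $|I|/t+\Phi(\xi)$.

**Algorithm.**

1. Start with $I=\emptyset$. Obtain $\xi$ by rounding $\lambda|_W$ down to multiples of $\zeta$.
2. A *move* chooses an atom $i$, changes $\xi$ within distance $2$ of $i$, and possibly adds $i$ to $I$. While some move gives a state of larger potential, perform it.
3. Return $I$.

**Lemma 8 (Large independent sets).** If $\ell>3J+2$, the algorithm stops in polynomial time with $\xi=0$ and $|I|\ge t\lambda(W)/2$.

*Proof sketch.* To insert an atom $i$, we must remove all mass from its neighbors. Deleting the neighbors that share few neighbors with $i$ costs little. Mass on the other neighbors is moved to similar atoms that are compatible with $i$. Weak regularity supplies these atoms, except in cells almost entirely adjacent to $i$. For such cells, Lemma 7 supplies a small set of replacements. Concentrating mass on that set raises levels by $O(1)$, at cost $O(1/J)$ per unit. Appendix B gives the full proof.

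### 4.3 Upper bound and tightness

**Theorem 9 (Subquadratic approximation).** For all fixed $\Delta,L\ge2$, NAGL with nonnegative rewards has a deterministic polynomial-time algorithm with ratio $O(\Delta^2/\ell^{1/14})$.

*Proof.* Choose the largest $t$ with $3J+2<\ell$, so that $t=\Theta(\ell^{1/13})$. If there is no such $t$, then $\ell=O(1)$ and the algorithm of [1] suffices.

A proper coloring of $G^2$ with at most $D$ colors shows that $\sum_v\max_af_v(a)\le D\cdot\mathrm{OPT}$. Hence atoms with $\lambda_i<\lambda_{\min}$ contribute at most $\mathrm{OPT}/2$ to the linear program. Discard them, along with all atoms of zero reward.

Round each remaining reward down to a power of two, denoted $w_i$. Let $g=1+\lceil\log_2t\rceil$, and group the atoms by $\log_2w_i$ modulo $g$. Retain the group with the largest value of $S=\sum_i\lambda_iw_i$. Then $S\ge\mathrm{OPT}/(4Dg)$.

Process the distinct weights in this group in decreasing order. For each weight, apply Lemma 8 to the atoms of that weight that have no previously selected neighbor. Let $I$ be the union of the returned sets. It is independent.

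By Lemma 8, the atoms submitted to these calls contribute at most $2w(I)/t$ to $S$. Every other retained atom is adjacent to a selected atom that is at least $2^g$ times heavier. By (1), these atoms contribute at most $2^{-g}w(I)\le w(I)/t$. Therefore
$$w(I)\ge\frac{tS}3\ge\frac{t}{12Dg}\,\mathrm{OPT}.$$
Extend $I$ to a labeling. Since $t/g=\Omega(\ell^{1/14})$, the theorem follows. ∎

**Corollary 10 (When few labels help).** Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and let $L=L(\Delta)\ge2$. NAGL with nonnegative rewards admits ratio $o(\Delta^2)$, in polynomial time for each fixed $\Delta$, if and only if $\log^*\Delta-\log^*L\to\infty$.

*Proof.* If the difference tends to infinity, so does $\ell$, and Theorem 9 applies. Otherwise $\ell$ is bounded along an infinite sequence of degrees, and Theorem 6 gives a lower bound of $\Omega(\Delta^2)$ along that sequence. ∎

## 5 Conclusion and open problems

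Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we have determined the label-set sizes for which coloring $G^2$ is optimal up to a constant factor. For smaller label sets, the best possible saving lies between $\Omega(\ell^{1/14})$ and $C^{\ell}$. We do not know whether it is polynomial or exponential in $\ell$.

The constants in our algorithm are enormous, and its improvement is purely asymptotic. It would be interesting to match the $L^{O(\Delta)}|V|^{O(1)}$ running time of the coloring algorithm, and to derandomize the lower bound.

## References

1. M. Shahverdikondori, S. Elahi, P. Thiran, N. Kiyavash. Neighborhood-aware graph labeling problem. arXiv:2602.08098, 2026.
2. E. Lee, P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. ITCS 2024; arXiv:2309.04099.
3. D. Minzer, K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. STOC 2024.
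4. E. Lee, O. Svensson, T. Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. arXiv:2409.17831, 2024.
5. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
6. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
7. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
8. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
9. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC 2001.
10. M. Maekawa. A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. *ACM Trans. Comput. Syst.*, 1985.
11. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.
12. H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.
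13. N. Bansal, A. Gupta, G. Guruganesh. On the Lovász theta function for independent sets in sparse graphs. *SIAM J. Comput.*, 2018.
14. N. Alon. Independence numbers of locally sparse graphs and a Ramsey type problem. *Random Structures & Algorithms*, 1996.
15. T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.
16. S. Khanna, R. Motwani, M. Sudan, U. Vazirani. On syntactic versus computational views of approximability. *SIAM J. Comput.*, 1998.

# Appendices

## A Further discussion on related work

**Bounded-degree constraint satisfaction.** For 2-CSPs of degree $d$ over large alphabets, Lee and Manurangsi [2] give ratio $(d+1)/2$ and asymptotically matching Unique Games hardness. Minzer and Zheng [3] prove that lower bound assuming only $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For arity $k$ and degree $d$, Lee, Svensson and Thiery [4] obtain hardness about $(1-3/k)d$ with alphabet size $d$. Through incidence graphs, these results give lower bounds for NAGL that are linear in $\Delta$.

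**Sampling and copying.** The sampling in Lemma 5 follows the degree reduction of Trevisan [9], as developed in [2]. Our addition is to attach each variable to a constraint of a second hard instance, which makes the gaps multiply and permits iteration. The copies in Lemma 4 form a quorum system in the sense of Maekawa [10]. A related gadget based on intersecting lines appears in [4].

**Independent sets in locally sparse graphs.** The conflict graph is the construction of [11], and our linear program is a local Sherali–Adams relaxation [12]. Bansal, Gupta and Guruganesh [13] combine such relaxations with theorems on locally colorable graphs, such as Alon's [14], to approximate bounded-degree independent set. In our setting, neighborhoods in $\Gamma$ can contain very large cliques, so we work with the weaker property in Lemma 7.

The quadratic part of $\Phi$ is the Motzkin–Straus form [15]. The level penalty resembles the entropy term of a mean-field free energy, with an iterated logarithm in place of the logarithm. Local search on an auxiliary potential is the non-oblivious local search of [16].

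## B Omitted proofs

### B.1 Proof of Lemma 8

Each atom has a constant number of possible moves. The potential is at most $3|W|$ by (2), and it is always an integer multiple of $\zeta^2/(tJ)$. Initially all levels are zero and $\lambda|_W/2\le\xi\le\lambda|_W$. By (1), the initial potential is at least $\xi(W)\ge\lambda(W)/2$. The search therefore stops in polynomial time, and it suffices to prove that it stops with $\xi=0$.

Suppose that it stops with $\xi\ne0$. From now on, restrict $\Gamma$ to the support of $\xi$. All levels $h_j$ refer to this $\xi$.

**First-order conditions.** Let $d_j=\xi(\Gamma(j))$. Setting $\xi_j$ to zero changes $\Phi$ by $2\xi_j(d_j-1+h_j/J)$. If $h_j<J$, doubling $\xi_j$ is a legal move and changes $\Phi$ by at least $2\xi_j(1-(h_j+2)/J-d_j)$. Neither change is positive, so
$$0\le1-h_j/J-d_j\le2/J.\tag{3}$$
The upper bound is trivial when $h_j=J$. In particular, $d_j\le1$ for every $j$.

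**Cells and types.** For each atom $o$ that has a neighbor, apply Theorem 3 to $\Gamma(o)$, with measure proportional to $\xi$ and with $b=4/\eta^6$. This partitions $\Gamma(o)$ into at most $k=4^{J^3}$ cells.

Suppose $u$ is supported on $\Gamma(o)$, sums to zero on every cell, and satisfies $|u|\le\xi/\eta^2$ coordinatewise. Then $u^{\mathsf T}A_{\mathcal P}u=0$. Splitting $u$ into its positive and negative parts, and these into level sets, gives
$$|\langle u,u\rangle|\le\eta^{-4}\cdot4/b=\eta^2.\tag{4}$$

A cell $C$ is *full* for $i\in\Gamma(o)$ if $\xi(C\setminus\Gamma(i))\le\eta^2\xi(C)$. The *type* of $i$ at $o$ consists of its level and its set of full cells. Let $T_o(i)$ be the set of atoms of $\Gamma(o)$ with the same type as $i$. There are at most $(J+1)2^k$ types at each $o$.

**Choosing an atom to insert.** We claim that there is an atom $i$, with a list of at most $p$ neighbors $o_s$, satisfying the three conditions below. Write
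$$h=h_i,\qquad T_s=T_{o_s}(i),\qquad R=\Gamma(i)\setminus\bigcup_s\Gamma(o_s).$$

- **(a)** For every $s$, we have $\lambda(T_s\setminus\Gamma(i))\ge1/K_{h+2}$.
- **(b)** For all $r\ne s$, either $\lambda(T_r\cap T_s)\ge1/K_{h+3}$ or $K_{h+2}^2\langle\lambda|_{T_r},\lambda|_{T_s}\rangle\le\eta^2$.
- **(c)** We have $\langle\xi|_R,\xi|_{\Gamma(i)}\rangle\le1/p$.

Choose $i$ with probability $\xi_i/\xi(W)$. Then make $p$ independent trials. Each returns a given $o\in\Gamma(i)$ with probability $\xi_o$, and returns nothing with probability $1-d_i$.

For (a), fix $o$ and a type class of level $h$ at $o$. Lemma 7 with $K=K_{h+1}$ shows that the members of the class violating (a) have $\lambda$-mass below $1/K_{h+1}$. Their $\xi$-mass is thus at most $K_h/K_{h+1}\le1/K_0$. Summing over types and over $o$, we find that each trial violates (a) with probability at most $(J+1)2^k/K_0$.

For (b), fix two trials $r\ne s$. Let $Y=K_{h+2}^2\langle\lambda|_{T_r},\lambda|_{T_s}\rangle$ if both trials return atoms and $\lambda(T_r\cap T_s)<1/K_{h+3}$. Let $Y=0$ otherwise. Expand $Y$ as a sum over adjacent pairs $j\in T_r$, $j'\in T_s$. Once $o_r=o$, $o_s=o'$, $j$ and $j'$ are fixed, we have $h=h_j$, and the possible atoms $i$ lie in $T_o(j)\cap T_{o'}(j')$. If this set contributes to $Y$, its $\xi$-mass is at most $K_h/K_{h+3}$. Hence
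$$\mathbb EY\le\sum_o\frac{\xi_o}{\xi(W)}\sum_{j\in\Gamma(o)}\lambda_j\sum_{j'\in\Gamma(j)}\lambda_{j'}\sum_{o'\in\Gamma(j')}\xi_{o'}\,\frac{K_{h_j}K_{h_j+2}^2}{K_{h_j+3}}\le\frac1{K_0},$$
by (1) and (3). The pair violates (b) with probability at most $1/(\eta^2K_0)$.

For (c), condition on $i$ and put $c_j=\xi(\Gamma(i)\cap\Gamma(j))$. The left side of (c) has expectation
$$\sum_{j\in\Gamma(i)}\xi_jc_j(1-c_j)^p\le\frac1{ep}.$$
So (c) fails with probability at most $1/e$.

Since $p,\eta^{-2}\le J$ and $K_0$ is a tower of height $J$,
$$\frac{p(J+1)2^k}{K_0}+\frac{p^2}{\eta^2K_0}+\frac1e<1.$$
This proves the claim. Fix such a choice, and put $\Omega=\Gamma(i)\cup\bigcup_s\Gamma(o_s)$. This set lies within distance $2$ of $i$, and $\xi(\Omega)\le p+1$.

**Second-order conditions.** A *perturbation* is a vector supported on $\Omega$ with $\ell_1$-norm at most $2$. Call a perturbation $y$ *admissible* if $0\le\xi_j+y_j\le K_{h_j+4}\lambda_j$ for all $j$. For such $y$, (3) gives
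$$\begin{aligned}
\Phi(\xi+y)-\Phi(\xi)&\ge2\sum_jy_j\Big(1-\frac{h_j}J-d_j\Big)-\frac8J(\xi+y)(\Omega)-\langle y,y\rangle\\
&\ge-\frac{8p+32}J-\langle y,y\rangle.
\end{aligned}$$

To obtain a state from $\xi+y$, set the coordinates of level above $J$ to zero, and round the others down to multiples of $\zeta$. The first operation does not decrease $\Phi$, and the second loses at most $2Q\zeta\le1/J$. Since $(8p+33)/J\le\eta^4/2$, local optimality implies
$$\langle y,y\rangle\ge-\eta^4/2.\tag{5}$$

If $\xi+y$ vanishes on $\Gamma(i)$, we can also set coordinate $i$ to zero and add $i$ to $I$. By (2), this loses at most $1/(4t)$ and gains $1/t$. In that case local optimality implies
$$\langle y,y\rangle\ge\frac3{4t}-\frac{\eta^4}2>\frac3p.\tag{6}$$
We will construct a perturbation contradicting (6).

Call a perturbation $y$ *cheap* if $-\xi_j\le y_j\le K_{h_j+3}\lambda_j$ for all $j$ and $\langle y,y\rangle\le2\eta^2$. Call a perturbation $u$ *tame* if $|u|\le\xi/\eta^2$. Then
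$$|\langle y,u\rangle|\le4\eta\qquad\text{whenever $y$ is cheap and $u$ is tame.}\tag{7}$$
Indeed, both vectors $\frac\eta2(y\pm\eta u)$ are admissible. By (5), $\langle y\pm\eta u,y\pm\eta u\rangle\ge-2\eta^2$. Since $\langle u,u\rangle\le4$, expanding gives $2\eta|\langle y,u\rangle|\le8\eta^2$.

**Moving mass out of $\Gamma(i)$.** The sets
$$P_s=(\Gamma(i)\cap\Gamma(o_s))\setminus\bigcup_{r<s}\Gamma(o_r)$$
partition $\Gamma(i)\setminus R$. For each $s$, define
$$u_s=\sum_C\left(\frac{\xi(P_s\cap C)}{\xi(C\setminus\Gamma(i))}\,\xi|_{C\setminus\Gamma(i)}-\xi|_{P_s\cap C}\right),$$
where $C$ ranges over the cells at $o_s$ that are not full for $i$. This vector is tame and sums to zero on each cell. By (4), it is also cheap.

Let $\beta_s$ be the restriction of $\xi$ to the part of $P_s$ lying in cells full for $i$, and let $m_s\le1$ be its mass. The vector $\beta_s$ is tame. Every $j\in T_s$ has level $h$ and the same full cells as $i$, so
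$$\beta_s(\Gamma(j))\ge m_s-\eta^2\qquad(j\in T_s).\tag{8}$$

For a nonempty set $Z$, write $\widehat Z=\lambda|_Z/\lambda(Z)$. We have
$$m_s\widehat Z-\beta_s\ \text{ is cheap whenever }Z\subseteq T_s\text{ and }\lambda(Z)\ge1/K_{h+3}.\tag{9}$$
The coordinate bounds are immediate. By (8), the quadratic form of this vector is at most $2m_s^2-2m_s(m_s-\eta^2)\le2\eta^2$.

Now set
$$Z_s=T_s\setminus\Gamma(i),\qquad z_s=m_s\widehat{Z_s},\qquad v_s=z_s-\beta_s.$$
By (a) and (9), $v_s$ is cheap. The vector $u_s+v_s$ removes all mass from $P_s$ and places it outside $\Gamma(i)$.

**Bounding the cross terms.** For $r\ne s$, two applications of (7) give
$$\langle v_r,v_s\rangle\le\langle z_r,z_s\rangle-\langle\beta_r,\beta_s\rangle+8\eta.$$
If the second alternative of (b) holds, then (a) gives $\langle z_r,z_s\rangle\le\eta^2$, while $\langle\beta_r,\beta_s\rangle\ge0$.

Otherwise, let $Z=T_r\cap T_s$. By (9), $m_r\widehat Z-\beta_r$ is cheap. Using (7), (8) and $\langle z_r,z_s\rangle\le m_rm_s$, we obtain
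$$\langle\beta_r,\beta_s\rangle\ge m_r\langle\widehat Z,\beta_s\rangle-4\eta\ge m_r(m_s-\eta^2)-4\eta\ge\langle z_r,z_s\rangle-5\eta.$$

In both cases $\langle v_r,v_s\rangle\le13\eta$. The same bound holds for $r=s$, because $v_s$ is cheap. By (7), each of $\langle u_r,u_s\rangle$, $\langle u_r,v_s\rangle$ and $\langle v_r,u_s\rangle$ is at most $4\eta$. Hence $y_0=\sum_s(u_s+v_s)$ satisfies
$$\langle y_0,y_0\rangle\le25p^2\eta=1/p.$$

**The contradiction.** Let $y=y_0-\xi|_R$. This vector equals $-\xi$ on $\Gamma(i)$, is nonnegative elsewhere, and has $\ell_1$-norm at most $2d_i\le2$. It is admissible because
$$\xi_j+y_j\le(2p+1)K_{h_j+3}\lambda_j\le K_{h_j+4}\lambda_j.$$
Finally, $y_0\ge-\xi|_{\Gamma(i)\setminus R}$ and $A$ has nonnegative entries. Together with (c), this gives
$$\langle y,y\rangle\le\langle y_0,y_0\rangle+2\langle\xi|_R,\xi|_{\Gamma(i)}\rangle\le3/p,$$
contradicting (6).

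The search therefore stops with $\xi=0$. Its final potential is $|I|/t$, which is at least the initial potential and hence at least $\lambda(W)/2$. ∎
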